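# AN ELEMENTARY PROOF OF ASYMPTOTIC ERROR CONTROL IN MODEL SELECTION FOR GAUSSIAN CONCENTRATION GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drton and Perlman select a Gaussian concentration graph from simultaneous confidence intervals for the $z$-transformed partial correlations. For a fixed number of variables and large samples, they show that the intervals are conservative, that the overall rate of incorrect edge inclusion is at most $\alpha$, and that under faithfulness the procedure is $(1-\alpha)$-consistent. This paper gives a short, self-contained proof of these results. Šidák's inequality, on which they rest, is proved by an induction on the dimension that needs no Brunn–Minkowski, Prékopa or Anderson theorem. The distribution theory of sample partial correlations is replaced by an identity for $2\times2$ matrices. The approximation error is shown to vanish uniformly over all nonsingular covariance matrices. The proof also covers correct prior information about edges and covariance graphs.

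*Key words and phrases.* Concentration graphs, covariance graphs, Fisher's $z$-transform, Šidák's inequality, symmetric convex sets.

## 1. INTRODUCTION

Consider an undirected graph $G$ on $V=\{1,\dots,p\}$, where $p\ge2$. Among the $m=p(p-1)/2$ pairs $ij$ with $i<j$, let $E_1$ be those that are edges and $E_0$ the others. The *concentration graph model* $N(G)$ comprises the distributions $\mathcal N_p(\mu,\Sigma)$ for which $\Sigma$ is nonsingular and $\Sigma^{-1}=\{\sigma^{ij}\}$ vanishes on $E_0$. Equivalently, the partial correlation

$$\rho^{ij}=-\sigma^{ij}/\sqrt{\sigma^{ii}\sigma^{jj}}\tag{1.1}$$

is zero for each $ij\in E_0$. A distribution in $N(G)$ is *faithful* to $G$ if also $\rho^{ij}\ne0$ for each $ij\in E_1$.

The data are $n+1$ independent observations from $\mathcal N_p(\mu,\Sigma)$, with $n\ge p+1$. Let $W$ be their sample covariance matrix, with divisor $n$, and let $r^{ij}$ be the analogue of (1.1) for $W$. Put $z^{ij}=\operatorname{artanh}r^{ij}$, $\zeta^{ij}=\operatorname{artanh}\rho^{ij}$ and $n_p=n-p$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. For $0<\alpha<1$, define $b>0$ by

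$$[2\Phi(b)-1]^m=1-\alpha.\tag{1.2}$$

Building on Larntz and Perlman [13], Drton and Perlman [8] select the graph $\hat G_\alpha$ given by

$$ij\text{ is an edge of }\hat G_\alpha\iff\sqrt{n_p}\,|z^{ij}|>b.\tag{1.3}$$

Their main result, derived in [8, §2] up to a normal approximation, is that this rule controls the overall error rate for edge inclusion and is $(1-\alpha)$-consistent under faithfulness.

The existing proof (see also [9, §3]) has two parts. First, the delta method, the exact distribution of a sample partial correlation, and Fisher's theorem on the $z$-transform show that the variables $\sqrt{n_p}(z^{ij}-\zeta^{ij})$ have a joint normal limit with unit variances. Second, Šidák's inequality [17] is quoted to bound the probability of a cube under this limit.

The difficulty lies in the second part. The original proofs of the inequality, by Šidák [17] and Khatri [12], use Anderson's theorem [1], which rests on the Brunn–Minkowski inequality; see also Jogdeo [10]. The shortest proof I know is due to Giannopoulos and appears in Szarek and Werner [18] and in Bansal and Nikolov [2, §3.3]. It invokes the log-concavity of Gaussian measure to control the parallel sections of a symmetric convex set, and finishes with a one-dimensional comparison. The inequality also follows from the Gaussian correlation inequality (Royen [14]; see Courtade [5] for a recent proof), which is harder.

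The present paper shows that no theorem about sections is needed. Integrating out a coordinate parallel to a slab turns a symmetric convex set into a mixture of symmetric convex sets of one dimension less, and leaves the slab unchanged. The desired inequality is preserved by mixtures. It therefore reduces to dimension one, where it holds because symmetric intervals are nested. The first part of the proof is shortened as well, by passing to the sum and difference of two residuals.

The ingredients are classical. The closest earlier argument is the proof of Prékopa's theorem in Saumard and Wellner [15, §3.1.3], which to my knowledge goes back to Brascamp and Lieb [4]. Its first step combines the layer-cake formula with the concavity of chord length, and that device is used here too. The simplification is to apply it directly to Šidák's inequality, so that the rest of Prékopa's theorem and the one-dimensional comparison both drop out. I know of no earlier proof arranged in this way. Mixtures of symmetric convex sets were studied by Sherman [16], Dharmadhikari and Jogdeo [7], and Kanter [11]. Writing a unimodal density as a mixture of uniform densities is Khintchine's idea. The sum-and-difference form of the linear term of the $z$-transform appears in Devlin, Gnanadesikan and Kettenring [6].

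Section 2 contains the theorem and its proof. Prior information about edges is treated in Section 3 and covariance graphs in Section 4. Section 5 comments on the scope of the results.

## 2. METHODOLOGY

In the following statement, the normal approximation of [8] is represented by the term $\varepsilon_n$. The symbol $\chi_1^2(\delta)$ denotes a chi-square variable with one degree of freedom and noncentrality $\delta$.

**Theorem 2.1.** *For each $p\ge2$ there is a sequence $\varepsilon_n\to0$, depending only on $p$, such that the following hold for all $n\ge p+1$, all $\alpha\in(0,1)$, all $G$, and all distributions in $N(G)$.*

*(a) The intervals $z^{ij}\pm b/\sqrt{n_p}$ cover all the $\zeta^{ij}$ simultaneously with probability at least $1-\alpha-\varepsilon_n$.*

*(b) $\Pr[\hat G_\alpha\subseteq G]\ge1-\alpha-\varepsilon_n$.*

*(c) $\Pr[\hat G_\alpha\not\supseteq G]\le\sum_{ij\in E_1}\Pr[\chi_1^2(n_p(\zeta^{ij})^2)\le b^2]+\varepsilon_n$.*

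*(d) If $|\zeta^{ij}|\ge\Lambda>0$ for all $ij\in E_1$, the sum in (c) is at most*

$$|E_1|\Pr[\chi_1^2(n_p\Lambda^2)\le b^2]\le m\,[1-\Phi(\sqrt{n_p}\,\Lambda-b)].\tag{2.1}$$

*If in addition $0<\beta<1$ and*

$$n\ge p+\Lambda^{-2}\,[\,b+\Phi^{-1}(1-\beta/m)\,]^2,\tag{2.2}$$

*then $\Pr[\hat G_\alpha\ne G]\le\alpha+\beta+2\varepsilon_n$.*

*(e) For fixed $\alpha$ and a fixed distribution faithful to $G$,*

$$\lim_{n\to\infty}\Pr[\hat G_\alpha\supseteq G]=1,\qquad\liminf_{n\to\infty}\Pr[\hat G_\alpha=G]\ge1-\alpha.$$

*Without faithfulness, these limits hold with $G$ replaced by the smallest graph whose model contains the distribution.*

These are the assertions (2.4), (2.7) and (2.13)–(2.20) of [8]. Besides Fubini's theorem, the proof uses two textbook results. One is the multivariate central limit theorem. The other is Skorokhod's theorem: random vectors that converge in law have copies, on a common probability space, that converge almost surely [3, Theorem 6.7].

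### 2.1. The $z$-transform

It costs nothing to allow any conditioning set $C\subseteq V\setminus\{i,j\}$. Let $\zeta_{ij\cdot C}$ and $z_{ij\cdot C}$ be the $z$-transforms of the population and sample partial correlations of variables $i$ and $j$ given those in $C$. Put $n_C=n-|C|-2$. The choice $C=V\setminus\{i,j\}$ gives $\zeta^{ij}$, $z^{ij}$ and $n_p$.

**Lemma 2.2.** *There is a sequence $\delta_n\to0$, depending only on $p$, with the following property. For every $n\ge p+1$ and every nonsingular $\Sigma$, the matrix $W$ can be coupled with centered, jointly normal variables $X_{ij\cdot C}$ of variance one so that, with probability at least $1-\delta_n$,*

$$\big|\sqrt{n_C}\,(z_{ij\cdot C}-\zeta_{ij\cdot C})-X_{ij\cdot C}\big|\le\delta_n\quad\text{for all }i,j,C.\tag{2.3}$$

*Proof.* Write an observation as $Y=\mu+\Sigma^{1/2}\xi$, with $\xi$ standard normal, and identify the variable $w^t\xi$ with the vector $w\in\mathbb R^p$. Population covariances are then given by $w^tw'$ and sample covariances by $w^tSw'$, where $S=\Sigma^{-1/2}W\Sigma^{-1/2}$. The law of $D=S-I$ depends only on $n$ and $p$. Below, $\|\cdot\|$ is the operator norm. When $\|D\|\le1/4$, all $O$-terms have absolute constants.

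Fix $i,j,C$ and drop these subscripts. Take the population residuals of $Y_i$ and $Y_j$ given $Y_C$, scaled to unit variance. Their sum and difference are uncorrelated. The residuals can therefore be written as

$$c_+u+c_-v\quad\text{and}\quad c_+u-c_-v,\qquad c_\pm=\sqrt{(1\pm\rho)/2},$$

where $u,v$ are orthonormal and orthogonal to the variables in $Y_C$. Note that $c_+/c_-=e^\zeta$.

Let $P=(u\ \ v)$, and let the columns of $Q$ be an orthonormal basis for the span of the variables in $Y_C$. Since $P^tQ=0$, the sample partial covariance matrix of $u,v$ given $Y_C$ is

$$A=P^tSP-P^tDQ\,(Q^tSQ)^{-1}Q^tDP=I+P^tDP+O(\|D\|^2).\tag{2.4}$$

The subtracted term is absent if $C=\emptyset$. In all cases $\|D\|\le1/4$ implies $\|A-I\|\le1/3$.

The sample partial correlation $r$ is unaffected by positive rescaling of $Y_i,Y_j$, or by adding linear functions of $Y_C$ to them. It is thus the correlation computed from the sample partial covariance matrix of $c_+u\pm c_-v$. This matrix has off-diagonal entry $c_+^2A_{11}-c_-^2A_{22}$ and determinant $4c_+^2c_-^2\det A$. Hence

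$$\sinh z=\frac r{\sqrt{1-r^2}}=\frac{e^\zeta A_{11}-e^{-\zeta}A_{22}}{2\sqrt{\det A}}=\lambda\sinh\Big(\zeta+\tfrac12\ln\frac{A_{11}}{A_{22}}\Big),\tag{2.5}$$

where $\lambda=[1-A_{12}^2/(A_{11}A_{22})]^{-1/2}\ge1$. The function $\sinh$ is odd and $(\ln\sinh)'\ge1$ on $(0,\infty)$. Multiplying its value by $\lambda$ therefore moves its argument by at most $\ln\lambda=O(\|D\|^2)$. By (2.4) and (2.5),

$$z-\zeta=\tfrac12(u^tDu-v^tDv)+O(\|D\|^2).\tag{2.6}$$

By the central limit theorem, $H_n=\sqrt n\,D$ converges in law to a centered normal matrix $H$ whose entries have the covariances of those of $\xi\xi^t$. (Centering at the sample mean changes $H_n$ by a term that tends to zero in probability.) Put $X=\frac12(u^tHu-v^tHv)$. These variables are centered and jointly normal as $i,j,C$ vary, and

$$\operatorname{Var}X=\tfrac14\operatorname{Var}\big[(u^t\xi)^2-(v^t\xi)^2\big]=\tfrac14(2+2)=1.$$

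By Skorokhod's theorem we may suppose that $H_n\to H$ almost surely, and define $W=\Sigma^{1/2}(I+H_n/\sqrt n)\Sigma^{1/2}$. On the event $\|H_n\|\le\sqrt n/4$, (2.6) bounds the left side of (2.3) by

$$\|H_n-H\|+p\|H_n\|/n+O(\|H_n\|^2/\sqrt n).$$

The probability of this event tends to one, and the bound tends to zero in probability. Neither involves $\Sigma$, $i$, $j$ or $C$, which gives the required $\delta_n$. ∎

### 2.2. Šidák's inequality

Let $\gamma_d$ be the standard normal distribution on $\mathbb R^d$. A set $K$ is *symmetric* if $K=-K$; the empty set is allowed.

**Lemma 2.3** (Khatri, Šidák). *If $K\subseteq\mathbb R^d$ is closed, convex and symmetric, $t>0$, and $B_d=\{x\in\mathbb R^d:|x_1|\le t\}$, then*

$$\gamma_d(K\cap B_d)\ge[2\Phi(t)-1]\,\gamma_d(K).\tag{2.7}$$

*Proof.* For $d=1$, one of the symmetric intervals $K$ and $B_1$ contains the other. The left side is then the smaller of their two probabilities, and the right side is their product.

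For $d\ge2$, write $x=(y,w)\in\mathbb R^{d-1}\times\mathbb R$. For $a,s>0$, define

$$K_{a,s}=\{y:\ (y,w)\in K\text{ and }(y,w+s)\in K\text{ for some }w\in[-a,a-s]\}.$$

This set is convex, being a projection of a convex set. It is symmetric, because if $w$ serves for $y$, then $-w-s$ serves for $-y$. By compactness of the range of $w$, the condition $y\in K_{a,s}$ is closed jointly in $(y,a,s)$.

The chord $J_y=\{w:(y,w)\in K\}$ is a closed interval, and $y\in K_{a,s}$ exactly when $J_y\cap[-a,a]$ has length at least $s$. Since $\varphi(w)=\int_{|w|}^\infty a\varphi(a)\,da$,

$$\gamma_1(J_y)=\int_0^\infty\operatorname{length}(J_y\cap[-a,a])\,a\varphi(a)\,da=\int\mathbf 1\{y\in K_{a,s}\}\,d\nu,$$

where $d\nu=a\varphi(a)\,ds\,da$ on $(0,\infty)^2$. Now $B_d=B_{d-1}\times\mathbb R$. Fubini's theorem and the induction hypothesis give

$$\begin{aligned}\gamma_d(K\cap B_d)&=\int\gamma_{d-1}(K_{a,s}\cap B_{d-1})\,d\nu\\&\ge[2\Phi(t)-1]\int\gamma_{d-1}(K_{a,s})\,d\nu=[2\Phi(t)-1]\,\gamma_d(K).\qquad∎\end{aligned}$$

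By rotation invariance, (2.7) holds for every slab $\{x:|e^tx|\le t\}$ with $e$ a unit vector. Centered, jointly normal variables $X_1,\dots,X_k$ of variance one can be written as $X_l=e_l^tg$, with unit vectors $e_l$ and a standard normal vector $g$. This is so even if their covariance matrix is singular. Intersecting the corresponding slabs one at a time gives

$$\Pr[\,|X_l|\le t,\ 1\le l\le k\,]\ge[2\Phi(t)-1]^k.\tag{2.8}$$

### 2.3. Error rates and consistency

*Proof of Theorem 2.1.* Put $\varepsilon_n=(m+1)\delta_n$. Let $T$ be any set of pairs $ij$, each with its own conditioning set $C=C(ij)$, and let $t>0$.

Because $\varphi<1/2$, moving both endpoints of an interval by $\delta_n$ changes its standard normal probability by at most $\delta_n$. Replacing the statistics by the variables $X_{ij\cdot C}$ of Lemma 2.2 thus costs at most $\delta_n$ for each pair, and a further $\delta_n$ for the failure of (2.3). From (2.8) we obtain

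$$\Pr\big[\sqrt{n_C}\,|z_{ij\cdot C}-\zeta_{ij\cdot C}|\le t\text{ for all }ij\in T\big]\ge[2\Phi(t)-1]^{|T|}-\varepsilon_n,\tag{2.9}$$

and from the union bound,

$$\Pr\big[\sqrt{n_C}\,|z_{ij\cdot C}|\le t\text{ for some }ij\in T\big]\le\sum_{ij\in T}\Pr[\chi_1^2(n_C\,\zeta_{ij\cdot C}^2)\le t^2]+\varepsilon_n.\tag{2.10}$$

Take $C=V\setminus\{i,j\}$ and $t=b$. Part (a) is (2.9) with $T$ the set of all pairs. On the event in (a), rule (1.3) rejects no pair with $\zeta^{ij}=0$, which gives (b). Part (c) is (2.10) with $T=E_1$.

For $\theta\ge0$, the quantity $\Pr[\chi_1^2(\theta^2)\le b^2]=\Phi(b-\theta)-\Phi(-b-\theta)$ decreases in $\theta$ and is at most $1-\Phi(\theta-b)$. This proves (2.1). Under (2.2) the right side of (2.1) is at most $\beta$, so (b) and (c) complete the proof of (d).

Under faithfulness, some $\Lambda>0$ satisfies the hypothesis of (d). Letting $n\to\infty$ in (b), (c) and (2.1) then gives (e). Finally, every distribution is faithful to the graph with edges $\{ij:\sigma^{ij}\ne0\}$, and this is the smallest graph whose model contains it. ∎

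## 3. USING PRIOR INFORMATION ABOUT EDGES

Suppose, as in [8, §5], that the status in $G$ of every pair is correctly known, apart from a set $T$ of $q\ge1$ uncertain pairs. Form the *upper graph* from the known edges together with $T$. For $ij\in T$, let $C(ij)$ consist of the vertices outside $\{i,j\}$ that are adjacent to $i$ or $j$ in the upper graph.

The conditional law of $(Y_i,Y_j)$ given all other variables has constant covariance. Its mean involves $Y_k$ only if $\sigma^{ik}\ne0$ or $\sigma^{jk}\ne0$, hence only if $k\in C(ij)$. It is therefore also the conditional law given $Y_{C(ij)}$, and so $\zeta_{ij\cdot C(ij)}=\zeta^{ij}$.

Define $b$ by (1.2) with $q$ in place of $m$. Keep the known edges, and include $ij\in T$ when $\sqrt{n_{C(ij)}}\,|z_{ij\cdot C(ij)}|>b$. Inequalities (2.9) and (2.10) apply as they stand. The proof above then gives (a)–(d), and (e) under faithfulness, with these substitutions:

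- Only pairs in $T$ are considered, so $m$ becomes $q$ and $E_1$ becomes $E_1\cap T$.
- In (a) and (c), $z^{ij}$ and $n_p$ become $z_{ij\cdot C(ij)}$ and $n_{C(ij)}$.
- In (2.1) and (2.2), $p$ becomes $2+\max_{ij\in E_1\cap T}|C(ij)|$. If $E_1\cap T$ is empty, the sum in (c) is zero and no condition (2.2) is needed.

**Example 3.1.** This example shows that Šidák's inequality cannot be bypassed. Let $T=\{kp:k<p\}$, let the upper graph be complete, and let $Y_p$ be independent of the other variables. Write $f_k$ for the standardized residual of $Y_k$ given all the others. The variable in Lemma 2.2 for the pair $kp$ is $f_k^tHf_p$. The covariance of two such variables is

$$f_k^tf_l=\sigma^{kl}/\sqrt{\sigma^{kk}\sigma^{ll}},\qquad k,l<p,$$

and this can be any nonsingular correlation matrix. Letting $n\to\infty$ in the coverage statement (a) therefore recovers (2.8) for every nonsingular correlation matrix.

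## 4. SELECTION OF COVARIANCE GRAPHS

In a covariance graph model [8, §6], a missing edge $ij$ requires the ordinary correlation of $Y_i$ and $Y_j$ to vanish. Faithfulness means that no other correlation vanishes. Take $C=\emptyset$ for every pair, so that $n_C=n-2$, and include an edge when $\sqrt{n-2}\,|z_{ij\cdot\emptyset}|>b$.

By (2.9) and (2.10), Theorem 2.1 holds for this procedure, with ordinary correlations in place of partial ones. The factor $n_p$ becomes $n-2$, and the leading term $p$ in (2.2) becomes $2$. The sequence $\varepsilon_n$ is unchanged.

## 5. CONCLUDING REMARKS

The error control of the Drton–Perlman procedure comes down to the identity (2.5) and the induction in Lemma 2.3. The only geometric facts required are that a convex set meets a line in an interval and that its projections are convex.

Skorokhod's theorem serves only to make the error uniform in $\Sigma$; for fixed $\Sigma$, (2.6) and the central limit theorem suffice. Uniformity matters for the sample size rule (2.2). Given $p$, $\Lambda$, $\alpha$ and $\beta$, all sufficiently large $n$ keep the selection error below $\alpha+2\beta$, simultaneously for every distribution satisfying the hypothesis of (d).

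Like the results of [8], these are large-sample results for fixed $p$. No explicit value of $\varepsilon_n$ is given, and exact level $\alpha$ in finite samples is not claimed. The rules of thumb in [8] for dividing the $p$-values into significant, indeterminate and non-significant sets are not part of the theorem.
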